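\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\HH}{\mathbb H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\ep}{\epsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\large\bf A Brunet--Derrida law for the long-run control of\\ weighted mean-field systems with convex cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
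\maketitle

\noindent\textbf{Abstract.}
We compare the long-run average control problem for a weighted mean-field system with the problem for $N$ agents. The states live on a torus, the noise is non-degenerate, and the agents interact through a strongly convex cost. We assume that the weights can be stabilized in mean square and that the maximum principle has a smooth non-degenerate stationary solution. Then the $N$-agent values converge to the mean-field value if and only if a single weight can be given a positive logarithmic growth rate. In that case the error is
\[
\frac{C_*}{(\log N+3\log\log N)^2}+O\big((\log N)^{-3}\big)
\]
with an explicit $C_*>0$, and every policy attaining the leading term produces Zipf's law. For stationary initial and terminal data, we find the multiple of $\log N$ at which the finite-horizon approximation loses its polynomial accuracy. When the dynamics also depend on the weighted measure, we prove a lower bound of order $(\log N)^{-2}$ for tracking a stationary solution. An asset--liability problem illustrates the results.

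\bigskip
\noindent\textbf{Keywords.} Weighted McKean--Vlasov equation, ergodic control, rate of convergence, Brunet--Derrida correction, Zipf's law.\\
\textbf{AMS subject classifications.} 93E20, 49N80, 60K35, 60H10.

\section{Introduction}

The control of McKean--Vlasov equations is used to describe large but finite populations. Lacker \cite{La} justified this use by a general limit theorem. The values converge at rate $1/N$ when the limiting value function is smooth (Germain, Pham and Warin \cite{GPW}) or when the data are smooth and convex (Jackson and Lacker \cite{JL}). Without such structure, algebraic rates were obtained by Cardaliaguet et al.\ \cite{CDJS} and sharpened by Daudin, Delarue and Jackson \cite{DDJ} and Munoz \cite{Mu}. For linear--quadratic models, Bayraktar and Jian \cite{BJ} gave estimates whose constants do not depend on the horizon. In all these limits the agents count equally.

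Tang and Xiong \cite{TX} argued that investors should count in proportion to their wealth. They considered the system
\begin{equation}\label{TXsystem}
\left\{\begin{aligned}
dX_t&=b(X_t,\mu_t,u_t)dt+\sigma(X_t,\mu_t,u_t)dW_t,\\
dA_t&=A_t\big(\alpha(X_t,\mu_t,u_t)dt+\beta(X_t,\mu_t,u_t)\cdot dW_t\big),
\end{aligned}\right.
\qquad \mu_t=\EE[A_t\delta_{X_t}],
\end{equation}
and proved a stochastic maximum principle, which they later extended to jumps \cite{TX2}. The link with a market of $N$ investors is the limit theorem of Kurtz and Xiong \cite{KX} for the uncontrolled system on a fixed time interval. Over long periods, however, the weights spread across many orders of magnitude. We ask whether the optimum found by the maximum principle still describes $N$ investors, and how accurately.

In this paper we answer this question for long-run average costs, when the measure enters through a strongly convex cost and not through the dynamics. All four coefficients may be controlled. We work on a torus with non-degenerate noise. We assume mean-square stabilizability and the existence of a smooth non-degenerate stationary solution of the maximum principle. Let $\lambda$ be the mean-field value and let $\lambda_N$ be the value for a planner who observes all $N$ agents. We show that $\lambda_N\to\lambda$ exactly when the maximal logarithmic growth rate of one weight is positive, and that in this case
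\begin{equation}\label{main0}
\lambda_N=\lambda+\frac{2\pi^2I^2/S}{(\log N+3\log\log N)^2}+O\big((\log N)^{-3}\big).
\end{equation}
Here $I$ is an entropy rate and $S$ measures the response of the growth rate to the control. Thus weights turn the rate $1/N$ of smooth convex problems into a logarithmic one. The mean-field feedback itself has infinite long-run cost for every $N$. We also identify the distribution of wealth under near-optimal policies and, for stationary data, the critical horizon $I^{-1}\log N$. For measure-dependent dynamics as in \eqref{TXsystem}, we prove a lower bound of order $(\log N)^{-2}$ for the tracking error, but no matching upper bound.

The mechanism can be described informally. Seen from a typical unit of wealth, $\log A_t$ increases at speed $I$. In a population of $N$ agents with bounded mean wealth, the wealth is confined to a range of $\log A$ of length about $\log N$. The planner must therefore keep withdrawing wealth at the top and growing it again at the bottom, and \eqref{main0} is the least cost of doing so.

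Several earlier works are related. The failure of the law of large numbers for exponential weights on the scale $\log N$ is known from Derrida \cite{De} and Ben Arous, Bogachev and Molchanov \cite{BBM}. Its relation to entropy appears in Chatterjee and Diaconis \cite{CD}. Finite-size effects under a prescribed redistribution rule were studied by Medo \cite{Me} and by Bernard, Bouchaud and Le Doussal \cite{BBL}. Zipf's law was derived from random growth by Gabaix \cite{Ga}, and was linked to optimal growth in \cite{MSS,MY}. Formula \eqref{main0} has the form predicted for the speed of noisy fronts by Brunet and Derrida \cite{BD} and, with the term $3\log\log N$, by Brunet, Derrida, Mueller and Munier \cite{BDMM}; see \cite{BG,MMQ} for proofs of the leading term. Our model has neither branching nor selection, and those results are not used. We know of no earlier long-run convergence theorem for controlled weighted systems.

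The main difficulty is to treat all centralized controls while locating both ends of the range of $\log A$ up to a bounded error. We use occupation measures, as in Stockbridge \cite{St}, and a fourth-order perturbed test function, in the spirit of Evans \cite{Ev}. This function gives the lower bound and defines a feedback. Its derivative then provides an approximate scale function for the closed-loop diffusion, which gives the matching upper bound.

Section 2 contains the formulation and the theorems. In Section 3 we verify the hypotheses for an asset--liability problem. Sections 4 and 5 prove the criterion and \eqref{main0}. The remaining theorems are proved in Section 6.

\section{The long-run mean-field limit}

Let $\TT^d$ be the flat torus and let $U\subset\RR^k$ be compact and convex. We write $\mu(g)=\int g\,d\mu$. On a filtered probability space with independent $d'$-dimensional Brownian motions $W^1,\dots,W^N$, consider
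\begin{equation}\label{Nsystem}
\left\{\begin{aligned}
dX^i_t&=b(X^i_t,u^i_t)dt+\sigma(X^i_t,u^i_t)dW^i_t,&&X^i_0=x_0\in\TT^d,\\
dA^i_t&=A^i_t\big(\alpha(X^i_t,u^i_t)dt+\beta(X^i_t,u^i_t)\cdot dW^i_t\big),&&A^i_0=a>0.
\end{aligned}\right.
\end{equation}
A control $\mathbf u=(u^1,\dots,u^N)$ is any progressively measurable $U^N$-valued process. With $y$ denoting the logarithm of the weight, define measures in the variables $(x,y,u)$ by
\[
\nu_t=\frac1N\sum_{i=1}^NA^i_t\,\delta_{(X^i_t,\log A^i_t,u^i_t)},\qquad
\nu^T=\frac1T\,\EE\int_0^T\nu_t\,dt.
\]
Every weak limit point of $\nu^T$ as $T\to\infty$ is called an \emph{occupation measure} of $\mathbf u$. The running cost of an agent is $f(x,a,\mu,u)=a\,\ell(x,u)+F(\mu(\Psi))$. Averaging over agents and time gives
\[
J_N(\mathbf u)=\limsup_{T\to\infty}\frac1T\,\EE\int_0^T\big(\nu_t(\ell)+F(m_t)\big)dt,\qquad m_t=\nu_t(\Psi),\qquad \lambda_N=\inf_{\mathbf u}J_N(\mathbf u).
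\]
The mean-field value $\lambda$ is defined in the same way, with a single agent and with $\nu_t$ replaced by $\EE[A_t\delta_{(X_t,\log A_t,u_t)}]$.

The generator of $(X,\log A)$ is
\[
\cL^u=\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla_x^2)+b\cdot\nabla_x+\sigma\beta\cdot\nabla_x\partial_y+\tfrac12|\beta|^2\partial_y^2+(\alpha-\tfrac12|\beta|^2)\partial_y.
\]
Its weighted version is
\[
\cA^u\chi=e^{-y}\cL^u(e^y\chi)=\cG^u\chi+\cD^u\partial_y\chi+\tfrac12|\beta|^2\partial_y^2\chi,
\]
where
\[
\cG^u=\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla_x^2)+(b+\sigma\beta)\cdot\nabla_x+\alpha,\qquad
\cD^u=\sigma\beta\cdot\nabla_x+\alpha+\tfrac12|\beta|^2.
\]
Below, smooth means $C^\infty$, and $c,C$ denote positive constants.

\begin{hypothesis}\label{H1}
\begin{enumerate}
\item[(1)] The functions $b,\sigma,\alpha,\beta,\ell$ are smooth, and on $\TT^d\times U$ we have $|\sigma^\top z+\beta z_0|^2\ge c(|z|^2+z_0^2)$ for all $(z,z_0)\in\RR^{d+1}$.
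\item[(2)] $\Psi$ is a smooth map from $\TT^d$ to a separable Hilbert space $\HH$, and $e_0\cdot\Psi\ge1$ for some $e_0\in\HH$.
\item[(3)] $F\in C^2(\HH)$ and $c\,\mathrm{Id}\le F''\le C\,\mathrm{Id}$.
\item[(4)] There are smooth $u^-:\TT^d\to U$ and $\phi^-:\TT^d\to\RR$ with $\cL^{u^-}e^{2(y+\phi^-)}<0$.
\end{enumerate}
\end{hypothesis}

Condition (4) says that some feedback makes $\EE A_t^2$ decay exponentially.

\begin{hypothesis}\label{H2}
There are smooth functions $\bar u:\TT^d\to\operatorname{int}U$ and $\psi:\TT^d\to\RR$, and a finite measure $\bar\mu\ne0$ on $\TT^d$, with the following properties. We put $\bar m=\bar\mu(\Psi)$.
\begin{enumerate}
\item[(1)] $\bar\mu(\cG^{\bar u}g)=0$ for all $g\in C^2(\TT^d)$.
\item[(2)] The function $R(x,u)=\cG^u\psi(x)+\ell(x,u)+F'(\bar m)\cdot\Psi(x)$ satisfies
\[
R(x,\bar u(x))=0,\qquad R(x,u)\ge c|u-\bar u(x)|^2\quad(u\in U).
\]
\end{enumerate}
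\end{hypothesis}

This is a strict stationary form of the maximum principle in \cite{TX}. The adjoint processes there correspond to $p_t=-\psi(X_t)$ and $P_t=-A_t\nabla\psi(X_t)$, and the condition $H_u=0$ becomes $\partial_uR(x,\bar u(x))=0$.

A bar over a coefficient or an operator means evaluation at $u=\bar u(x)$. By the Krein--Rutman theorem, $\bar\cG$ has a smooth positive eigenfunction $h$, with a simple eigenvalue. Hypothesis \ref{H2}(1) forces this eigenvalue to vanish. We normalize $h$ so that
\[
\bar\cG h=0,\qquad\bar\mu(h)=1.
\]
The Fredholm alternative and Schauder estimates give a linear operator $\cK$ such that
\begin{equation}\label{poisson}
\bar\cG\cK g=g-\bar\mu(g)h,\qquad\|\cK g\|_{C^{j+1}}\le C_j\|g\|_{C^j}\quad(j\ge1).
\end{equation}
Define
\begin{equation}\label{defI}
I=\bar\mu(\bar\cD h)=\frac12\int|\bar\beta+\bar\sigma^\top\nabla\log h|^2h\,d\bar\mu>0.
\end{equation}
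The second equality follows by integrating $\bar\cG(h\log h)=-\bar\alpha h+|\bar\sigma^\top\nabla h|^2/(2h)$ against $\bar\mu$. Finally, put
\[
B(x)=\partial_u(\cG^uh)(x)\big|_{u=\bar u(x)},\quad
\Gamma(x)=\partial_u^2R(x,\bar u(x)),\quad w=\Gamma^{-1}B,\quad S=\bar\mu(B\cdot w).
\]

\begin{hypothesis}\label{H3}
$S>0$, that is, the control affects the growth rate to first order.
\end{hypothesis}

Set $C_*=2\pi^2I^2/S$, and let
\[
\gamma=\sup_u\,\limsup_{T\to\infty}T^{-1}\,\EE\log A_T
\]
be the maximal logarithmic growth rate of one weight. Here is the main result.

\begin{theorem}\label{T1}
Under Hypotheses \ref{H1}--\ref{H3}, $\lambda=\bar\mu(\bar\ell)+F(\bar m)<F(0)$, and the following alternative holds.
\begin{enumerate}
\item[(1)] If $\gamma\le0$, then $\lambda_N=F(0)$ for every $N$.
\item[(2)] If $\gamma>0$, then as $N\to\infty$,
\[
\lambda_N=\lambda+\frac{C_*}{(\log N+3\log\log N)^2}+O\big((\log N)^{-3}\big).
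\]
The same expansion holds for the cost of a decentralized feedback $u^i_t=v_N(X^i_t,A^i_t)$.
\end{enumerate}
\end{theorem}

The next theorem describes the distribution of wealth.

\begin{theorem}\label{T2}
Assume Hypotheses \ref{H1}--\ref{H3} and $\gamma>0$. Let $\mathbf u^N$ be any controls with $J_N(\mathbf u^N)-\lambda\sim C_*(\log N)^{-2}$, and let $\nu_N$ be any occupation measure of $\mathbf u^N$. Then the image of $\nu_N$ under $(x,y,u)\mapsto(x,y/\log N)$ converges weakly to
\[
\bar\mu(dx)\otimes2\sin^2(\pi z)\one_{[0,1]}(z)\,dz.
\]
In particular, the long-run fraction of agents with weight above $N^z$ obeys Zipf's law:
\[
\nu_N\big(e^{-y}\one_{\{y>z\log N\}}\big)=N^{-z+o(1)},\qquad0<z<1.
\]
\end{theorem}

For finite horizons we use stationary data. The initial positions are independent with law $\bar\mu/\bar\mu(1)$, the initial weight is $a=\bar\mu(1)$, and the terminal cost is $\Phi(x,a)=a\psi(x)$. Let
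\[
V_N(T)=\inf_{\mathbf u}\EE\Big[\int_0^T\big(\nu_t(\ell)+F(m_t)\big)dt+\nu_T(\psi)\Big],
\]
and let $V(T)$ be the corresponding mean-field value.

\begin{theorem}\label{T3}
Assume Hypotheses \ref{H1} and \ref{H2}, and fix $\tau>0$. There is $c>0$ such that, for all large $N$:
\begin{enumerate}
\item[(1)] if $\tau<1/I$, then $0\le V_N(T)-V(T)\le N^{-c}$ for all $T\le\tau\log N$;
\item[(2)] if $\tau>1/I$, then $V_N(T)-V(T)\ge cT(\log N)^{-2}$ for all $T\ge\tau\log N$.
\end{enumerate}
\end{theorem}

The obstruction in (2) needs no cost function, and it persists for interacting dynamics.

\begin{theorem}\label{T4}
Let $\Psi$ satisfy Hypothesis \ref{H1}(2). Let the coefficients in \eqref{Nsystem} be bounded Lipschitz functions of $(X^i_t,m_t,u^i_t)$, and allow arbitrary initial positions. Let $\bar u:\TT^d\to U$ be smooth, let $\bar\mu\ne0$ be a finite measure, and put $\bar m=\bar\mu(\Psi)$. Suppose that the coefficients frozen at $\bar m$ satisfy Hypotheses \ref{H1}(1) and \ref{H2}(1), and define $I$ by \eqref{defI}. For each $\tau>1/I$ there is $c>0$ such that, for all large $N$, all $T\ge\tau\log N$ and all controls,
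\begin{equation}\label{track}
\frac1T\,\EE\int_0^T\Big(\frac1N\sum_{i=1}^NA^i_t|u^i_t-\bar u(X^i_t)|^2+|m_t-\bar m|^2\Big)dt\ge\frac c{(\log N)^2}.
\end{equation}
\end{theorem}

\begin{remark}
Suppose that all agents in \eqref{Nsystem} use $\bar u$. Then $A^i_th(X^i_t)$ is a stochastic exponential whose volatility $|\bar\beta+\bar\sigma^\top\nabla\log h|$ is bounded away from zero. It tends to zero almost surely, while its second moment grows exponentially. Hence $J_N=\infty$ for every $N$.
\end{remark}

\section{An asset liability management problem}

An insurer runs $N$ lines of business. Line $i$ holds assets $A^i_t$, and $X^i_t\in\TT^1$ is the phase of its underwriting cycle. A unit of assets yields cash at the smooth rate $\Psi(X^i_t)>0$, and liabilities fall due at rate $m_0$ per line. The manager chooses expansion rates $u^i_t\in U=[-K_-,K_+]$ and pays adjustment costs proportional to size, as in Lucas and Prescott \cite{LP}. Specifically,
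\[
dX^i_t=b(X^i_t)dt+\sigma\,dW^{i,1}_t,\qquad dA^i_t=A^i_t(u^i_t\,dt+\beta\,dW^{i,2}_t),
\]
\[
\ell(x,u)=\tfrac12u^2+\ell_0(x),\qquad F(m)=\tfrac12(m-m_0)^2,
\]
where $b,\ell_0$ are smooth and $\sigma,\beta>0$ are constants.

Let $\cL_0=\frac12\sigma^2\partial_x^2+b\,\partial_x$ and $p=\bar m-m_0$. We have $R=\frac12(u+\psi)^2$ provided that
\begin{equation}\label{exHJB}
\cL_0\psi-\tfrac12\psi^2+\ell_0+p\Psi=0.
\end{equation}
We claim that, for some $p=p^*$, this equation has a smooth solution for which $\cL_0-\psi$ has principal eigenvalue zero.

Let $\mathcal P$ be the set of $p$ for which there is a solution with negative principal eigenvalue. For large $p$, positive constants serve as ordered sub- and supersolutions. They give a positive solution, so $p\in\mathcal P$. The implicit function theorem shows that $\mathcal P$ is open. If $\Pi_0$ is the invariant law of $\cL_0$, then \eqref{exHJB} gives
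\[
\tfrac12\Pi_0(\psi^2)=\Pi_0(\ell_0+p\Psi).
\]
Hence $p^*=\inf\mathcal P>-\infty$. Moreover, for bounded $p$, the solutions are bounded in $L^2$ and $\cL_0\psi$ is bounded in $L^1$. Since $\psi'$ vanishes somewhere on the circle, Gronwall's inequality bounds $\psi$ in $C^1$. The equation then bounds all its derivatives. Letting $p\downarrow p^*$ along a subsequence, we obtain a solution with principal eigenvalue at most zero. This eigenvalue is zero because $p^*\notin\mathcal P$.

Suppose now that $m_0>-p^*$, $K_->\max(\beta^2/2,\max\psi)$ and $K_+>\max(-\psi)$. Take $\bar u=-\psi$, and let $\bar\mu$ be the positive null measure of $(\cL_0-\psi)^*$ with $\bar\mu(\Psi)=m_0+p^*$. Then Hypotheses \ref{H1}--\ref{H3} hold with $u^-=-K_-$ and $\phi^-=0$, and
\[
\gamma=K_+-\tfrac12\beta^2,\qquad I=\tfrac12\beta^2+\tfrac12\sigma^2\bar\mu\big((h')^2/h\big),\qquad S=\bar\mu(h^2).
\]

For instance, let $\Psi=1$ and $\ell_0=0$. Then $p^*=0$, $\psi=0$, $h=1/m_0$ and $\lambda=0$, so the mean-field model matches the liabilities at no long-run cost. By Theorem \ref{T1}, the actual cost is $\lambda_N=m_0^2/2$ if $0<K_+\le\beta^2/2$. If $K_+>\beta^2/2$, it is
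\[
\lambda_N=\frac{\pi^2\beta^4m_0}{2(\log N+3\log\log N)^2}+O\big((\log N)^{-3}\big).
\]

\section{The proof of the mean-field value and of the case $\gamma\le0$}

From now on $L=\log N$. Constants, including those in $O(\cdot)$ and $\asymp$, do not depend on $N$, on $T$, on the control or on the length $\Lambda$ used below, unless indicated.

Put $M_t=\nu_t(1)$. Pathwise,
\begin{equation}\label{pathwise}
\nu_t(e^{-y})=1,\qquad\nu_t(e^y)\le NM_t^2,\qquad M_t\le|e_0|\,|m_t|.
\end{equation}
The weights have moments of all orders, so It\^o's formula gives
\begin{equation}\label{ito}
\EE\nu_T(\chi)-\EE\nu_0(\chi)=T\nu^T(\cA^u\chi),\qquad\chi\in C_b^2(\TT^d\times\RR).
\end{equation}
Set $\bar\lambda=\bar\mu(\bar\ell)+F(\bar m)$ and
\[
\tilde F(m)=F(m)-F(\bar m)-F'(\bar m)\cdot(m-\bar m)\asymp|m-\bar m|^2.
\]
Integrating $R(x,\bar u(x))=0$ against $\bar\mu$, we find $\bar\lambda=F(\bar m)-F'(\bar m)\cdot\bar m$. Thus $F(0)-\bar\lambda=\tilde F(0)>0$. By \eqref{ito} with $\chi=\psi$,
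\begin{equation}\label{identity}
\EE\Big[\int_0^T\!\big(\nu_t(\ell)+F(m_t)\big)dt+\nu_T(\psi)\Big]
=\bar\lambda T+\EE\nu_0(\psi)+\EE\int_0^T\!\big(\nu_t(R)+\tilde F(m_t)\big)dt.
\end{equation}
The same identity holds for the mean-field problem. We need three lemmas.

\begin{lemma}\label{Locc}
Suppose that $\delta=J_N(\mathbf u)-\bar\lambda<\infty$. Then
\begin{equation}\label{gap}
\delta=\limsup_{T\to\infty}\frac1T\,\EE\int_0^T\big(\nu_t(R)+\tilde F(m_t)\big)dt.
\end{equation}
Occupation measures exist. For some constants $c_0,K_0>0$, each of them satisfies
\begin{gather}
\nu(e^{-y})\le1,\qquad\nu(\cA^u\chi)=0\quad(\chi\in C_b^2),\label{stat}\\
\nu(R)+\tilde F(\nu(\Psi))\le\delta,\qquad
\nu(R)+\frac{c_0}N\,\nu\big(e^y\one_{\{y>L+K_0\}}\big)\le\delta.\label{coerc}
\end{gather}
If $\delta\le1$, then also
\begin{equation}\label{mass}
\nu(|u-\bar u|)+|\nu(h)-1|\le C\sqrt\delta.
\end{equation}
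\end{lemma}

\begin{proof}
The running cost is at least $cM_t^2-C$. Hence $T^{-1}\int_0^T\EE M_t^2dt$ stays bounded as $T\to\infty$. Since $\alpha$ is bounded, $\EE M_T\le C\int_{T-1}^T\EE M_t\,dt=o(T)$. The boundary terms in \eqref{ito} and \eqref{identity} are therefore negligible after division by $T$. By \eqref{pathwise}, the family $(\nu^T)_{T\ge1}$ is bounded and tight. This proves \eqref{gap} and \eqref{stat}.

The first inequality in \eqref{coerc} follows from Jensen's inequality. For the second, choose $e^{K_0}\ge2|e_0||\bar m|$. If some $A^i_t$ exceeds $Ne^{K_0}$, then $M_t>e^{K_0}$, and so $|m_t-\bar m|\ge M_t/(2|e_0|)$. By \eqref{pathwise},
\[
\tilde F(m_t)\ge c_0N^{-1}\nu_t\big(e^y\one_{\{y>L+K_0\}}\big),
\]
and we pass to the limit by lower semicontinuity.

If $\delta\le1$, then $|\nu(\Psi)-\bar m|\le C\sqrt\delta$. Thus $\nu(1)\le C$ and $\nu(|u-\bar u|)\le C\sqrt\delta$. Let $g=e_0\cdot\Psi$. Taking $\chi=\cK g$ in \eqref{stat} gives $\nu(g)-\bar\mu(g)\nu(h)=O(\sqrt\delta)$. Since $\nu(g)=\bar\mu(g)+O(\sqrt\delta)$ and $\bar\mu(g)>0$, we obtain \eqref{mass}.
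\end{proof}

\begin{lemma}\label{Lone}
Let $\Pi$ be a finite measure on $\TT^d\times\RR\times U$ with $\Pi(\cL^u\Theta)=0$ for all $\Theta\in C_c^2(\TT^d\times\RR)$. Let $Z\in C^2(\TT^d\times\RR)$ have bounded first and second derivatives, with $\partial_yZ\ge1/2$. Put
\[
q=|\sigma^\top\nabla_xZ+\beta\,\partial_yZ|^2,\qquad r=2\cL^uZ/q.
\]
Let $\bar r(z)$ be a bounded version of the conditional mean of $r$ given $Z=z$ under $q\Pi$. Then the image of $q\Pi$ under $Z$ has a density of the form
\[
\mathfrak p(z)=\mathfrak p(0)\exp\int_0^z\bar r(s)\,ds.
\]
\end{lemma}

\begin{proof}
By ellipticity, $q$ is bounded above and away from zero, and $r$ is bounded. Cutting off in $y$ extends the assumption to $\Theta\in C_b^2$. Take $\Theta=\theta(Z)$, where $\theta'=\zeta\in C_c^\infty(\RR)$. Then $\Pi\big(q\,(\zeta'(Z)+r\zeta(Z))\big)=0$. So the image measure satisfies $\mathfrak p'=\bar r\,\mathfrak p$ in the sense of distributions. It therefore has a density of bounded variation. By the same equation the density is absolutely continuous, and the formula follows.
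\end{proof}

\begin{lemma}\label{Lkelly}
There is $\phi\in C^2(\TT^d)$ with $\max_{u\in U}\cL^u(y+\phi)=\gamma$. If $\gamma>0$, there are smooth $u^+:\TT^d\to U$ and $\phi^+:\TT^d\to\RR$ with $\cL^{u^+}(y+\phi^+)>0$.
\end{lemma}

\begin{proof}
For a uniformly elliptic Bellman operator with smooth periodic data, the ergodic equation has a solution \cite{AL}, which is $C^2$ by the Evans--Krylov theory \cite{CC}. Thus $\max_u\cL^u(y+\phi)=\gamma'$ for some $\phi\in C^2$ and some constant $\gamma'$. It\^o's formula gives $\gamma\le\gamma'$.

For a smooth feedback $v:\TT^d\to U$, let $\Pi_v$ be the invariant law of $X$. The growth rate under $v$ is $\gamma(v)=\Pi_v(\cL^v(y+\phi))\le\gamma$. Mollify a Borel maximizer to obtain smooth $U$-valued feedbacks $v_j$. Then $\cL^{v_j}(y+\phi)\to\gamma'$ boundedly and almost everywhere. Krylov's estimate \cite[Chapter 2]{Kr} gives $\Pi_v(|g|)\le C\|g\|_{L^{d+1}(\TT^d)}$ uniformly in $v$. Hence $\gamma(v_j)\to\gamma'$, and $\gamma'=\gamma$. If $\gamma>0$, take $u^+=v_j$ with $j$ large and solve the Poisson equation $\cL^{u^+}(y+\phi^+)=\gamma(u^+)$.
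\end{proof}

\begin{proof}[Proof of the formula for $\lambda$ and of Theorem \ref{T1}(1)]
The proof of \eqref{gap} applies to the mean-field problem and gives $\lambda\ge\bar\lambda$. For the converse, let $h_\ep=h-\ep\,\cK(B\cdot w)$. Then
\[
\cG^{\bar u+\ep w}h_\ep=\ep Sh+O(\ep^2).
\]
For small $\ep\ne0$, the feedback $\bar u+\ep w$ therefore drives $\EE[A_th(X_t)]$ to infinity or to zero, according to the sign of $\ep$. Use such a feedback until this expectation equals one, and use $\bar u$ afterwards. The operator $g\mapsto h^{-1}\bar\cG(hg)$ generates an ergodic diffusion with invariant law $h\bar\mu$. Hence $\EE[A_t\delta_{X_t}]\to\bar\mu$, and the cost is $\bar\lambda$. Thus $\lambda=\bar\lambda<F(0)$.

Let $\gamma\le0$, and let $\nu$ be an occupation measure of a control with finite cost. By \eqref{stat}, Lemma \ref{Lone} applies to $\Pi=e^{-y}\nu$ and $Z=y+\phi$. Here $r\le0$, so $\mathfrak p$ is non-increasing and integrable on $\RR$. It must vanish, and so $\nu=0$. Now \eqref{coerc} gives $J_N\ge\bar\lambda+\tilde F(0)=F(0)$. The feedback $u^-$ attains this value, since it makes $\EE M_t^2\to0$.
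\end{proof}

\section{The proof of the Brunet--Derrida law}

For $\Lambda>2$, define
\[
\omega(y)=\big(1+\operatorname{dist}(y,\RR\setminus(0,\Lambda))\big)^{-1}.
\]
Thus $\omega=1$ outside $(0,\Lambda)$, and $\omega$ is of order $1/\Lambda$ in the middle of this interval. Both bounds rest on the following approximate solution of the Bellman equation.

\begin{lemma}\label{Lcorr}
For every large $\Lambda$ there are a number
\begin{equation}\label{kappa}
\kappa=C_*\Lambda^{-2}+O(\Lambda^{-3})
\end{equation}
and smooth functions $\chi(x,y)$, $\hat u(x,y)\in U$ and $\xi(y)$ on $\TT^d\times[0,\Lambda]$ with the following properties, where $G=\partial_y\chi$.
\begin{enumerate}
\item[(a)] $\kappa h\le\min_{u\in U}(R+\cA^u\chi)\le\kappa h+C\omega^4$, and the minimum is attained at $\hat u$.
\item[(b)] $G\asymp\omega^2$, $|\partial_y\log G|\le1/2$ and $|\cA^{\hat u}G|\le C\omega^5$.
\item[(c)] $|\hat u-\bar u+\xi w|\le C\omega^2$, $|\xi|\le C\omega$ and $|\xi'|+|\xi''|\le C\omega^2$.
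\item[(d)] $\|\chi\|_{C^2}\le C$, and the first and second derivatives of $\log G$ are bounded by $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a normal form.} First regard $\xi$ and $\kappa$ as independent real variables, of degrees $1$ and $2$ respectively. Put $\rho=(\xi^2+|\kappa|)^{1/2}$. We look for
\[
\Xi=\xi h+\Xi_2+\Xi_3+\Xi_4,\qquad P=P_2+P_3+P_4,
\]
where $\Xi_j$ and $P_j$ are homogeneous polynomials of degree $j$ in this grading. The coefficients of $\Xi_j$ are smooth functions of $x$, and those of $P_j$ are constants. With $\partial=P\,\partial_\xi$, set
\[
\cN(u)=\cG^u\Xi+\cD^u\partial\Xi+\tfrac12|\beta|^2\partial^2\Xi,\qquad
\cH(x,\xi,\kappa)=\min_{u\in U}\big(R+\cN(u)\big).
\]
At $(\xi,\kappa)=0$ we have $\cN=0$, and the minimum is unique, interior and non-degenerate. By the implicit function theorem, the minimizer $\hat u$ and the minimum $\cH$ are smooth near the origin. Since $\cN(u)=\xi\cG^uh+O(\rho^2)$, together with its $u$-derivatives,
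\begin{equation}\label{uhat}
\hat u=\bar u-\xi w+O(\rho^2).
\end{equation}

Write $\cH=\cN(\bar u)+\min_u\big(R+\cN(u)-\cN(\bar u)\big)$. A change of $(\Xi_j,P_j)$ changes $\cN$ and $\partial_u\cN$ by $O(\rho^j)$. By \eqref{uhat}, it changes the last minimum by only $O(\rho^{j+1})$. Since $\bar\cG h=0$, the Taylor series of $\cH$ starts at degree two. For $j=2,3,4$, its part of degree $j$ is therefore
\[
\cH_j=\bar\cG\,\Xi_j+P_j\,\bar\cD h+T_j,
\]
where $T_j$ depends only on the $\Xi_i,P_i$ with $i<j$, and $T_2=-\frac12\xi^2B\cdot w$. By \eqref{poisson} and \eqref{defI}, we can prescribe $\cH_j$ by choosing successively
\[
P_j=I^{-1}\bar\mu(\cH_j-T_j),\qquad\Xi_j=\cK\big(\cH_j-T_j-P_j\bar\cD h\big).
\]
We prescribe $\cH_2=\kappa h$, $\cH_3=0$ and $\cH_4=(\xi^2+\kappa)^2$. Then
\[
P_2=\frac{\kappa+S\xi^2/2}I.
\]
Moreover, $P_3$ is a combination of $\xi^3$ and $\xi\kappa$, so it is odd in $\xi$.

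By Taylor's theorem, we can fix a small $\xi_0>0$ such that, for $|\xi|\le\xi_0$ and $0<\kappa\le\xi_0^2$,
\begin{equation}\label{normal}
0\le\cH-\kappa h\le2\rho^4,\qquad|\partial_\xi\cH|\le C\rho^3,\qquad P\asymp\rho^2,\qquad\partial_\xi\Xi\ge h/2.
\end{equation}
We may also require that
\begin{equation}\label{logG}
\partial\log(P\,\partial_\xi\Xi)=\partial_\xi P+P\,\partial_\xi^2\Xi/\partial_\xi\Xi
\end{equation}
have absolute value at most $1/2$, since it is $O(\rho)$.

\emph{Step 2: the length of the interval.} In the above range, $1/P=1/P_2-P_3/P_2^2+O(1)$. The middle term is odd in $\xi$. Hence
\[
\int_{-\xi_0}^{\xi_0}\frac{d\xi}P=\int_{\RR}\frac{I\,d\xi}{\kappa+S\xi^2/2}+O(1)=\sqrt{C_*/\kappa}+O(1).
\]
For large $\Lambda$, continuity allows us to choose $\kappa$ so that the left side equals $\Lambda$. This gives \eqref{kappa}. Let $\xi(y)$ solve $\xi'=P(\xi,\kappa)$ with $\xi(0)=-\xi_0$. Then $\xi(\Lambda)=\xi_0$.

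Recall that $P\asymp(|\xi|+\sqrt\kappa)^2$. Where $\xi(y)\le0$, integration of $1/P$ gives $1+y\asymp1/\rho$ and $\Lambda-y\ge c/\sqrt\kappa\ge c/\rho$. The symmetric estimates hold where $\xi(y)\ge0$. Thus $\rho\asymp\omega$ along the solution.

\emph{Step 3: conclusion.} Put $\chi(x,y)=\Xi(x,\xi(y),\kappa)$, and evaluate $\hat u$ along $\xi(y)$ as well. Then $\partial_y$ acts as $\partial$, so $\cA^u\chi=\cN(u)$ and $G=P\,\partial_\xi\Xi$. The coefficients of $\cA^u$ do not depend on $y$, and $\hat u$ is an interior minimizer. Differentiating $R(x,\hat u)+\cA^{\hat u}\chi=\cH$ in $y$ therefore gives
\[
\cA^{\hat u}G=P\,\partial_\xi\cH=O(\rho^5).
\]
All the other assertions follow from \eqref{uhat}--\eqref{logG} and $\rho\asymp\omega$.
\end{proof}

Fix a smooth cutoff $\eta:\RR\to[0,1]$ which is supported in $(0,\Lambda)$ and equals one on $[1,\Lambda-1]$. We take it monotone on $[0,1]$ and on $[\Lambda-1,\Lambda]$, with derivatives bounded independently of $\Lambda$. Let $\tilde\chi=\eta\chi$, extended by zero.

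\begin{proof}[Proof of the lower bound in Theorem \ref{T1}(2)]
By Lemma \ref{Lcorr}(a) and (d), there is $C_1$ independent of $\Lambda$ such that, for all $(x,y,u)$,
\[
R+\cA^u\tilde\chi\ge\kappa h-C_1\one_{\{y\notin[1,\Lambda-1]\}}.
\]
Choose $K\ge K_0+1$ with $c_0e^{K-1}\ge C_1$, and take $\Lambda=L+3\log L+K$.

Let $\mathbf u$ be a control with $\delta=J_N(\mathbf u)-\lambda\le\kappa$, and let $\nu$ be an occupation measure of $\mathbf u$. Apply \eqref{stat} to the function $\tilde\chi(x,y+3\log L)$. We obtain
\[
\nu(R)+C_1\nu(y>L+K-1)\ge\kappa\,\nu(h)-C_1\nu(y<1-3\log L).
\]
The left side is at most $\delta$ by \eqref{coerc}. On the right, $\nu(h)\ge1-C/L$ by \eqref{mass}, and $\nu(y<1-3\log L)\le eL^{-3}$ because $\nu(e^{-y})\le1$. Thus $\delta\ge\kappa-CL^{-3}$. This inequality is trivial when $\delta>\kappa$. By \eqref{kappa},
\[
\lambda_N-\lambda\ge C_*(L+3\log L)^{-2}-CL^{-3}.\qedhere
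\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{T1}(2)]
Now take $\Lambda=L+3\log L$.

\emph{Step 1: the feedback and a scale function.} Write $1-\eta=\eta_1+\eta_2$, where $\eta_1$ is supported in $(-\infty,1]$ and $\eta_2$ in $[\Lambda-1,\infty)$. With $u^+,\phi^+$ from Lemma \ref{Lkelly}, define
\[
v=\eta\hat u+\eta_1u^++\eta_2u^-,\qquad Z=y+\eta\log G+\eta_1\phi^++\eta_2\phi^-.
\]
The feedback $v$ is smooth and $U$-valued. On the two transition intervals, $\log G$ is bounded uniformly in $\Lambda$. After adding fixed constants to $\phi^\pm$, we may assume that $\phi^+\le\log G$ on the lower one and $\phi^-\ge\log G$ on the upper one. The terms of $\partial_yZ$ that contain $\eta'$ are then non-negative, so $\partial_yZ\ge1/2$. The first and second derivatives of $Z$ are bounded uniformly in $\Lambda$.

Define $q\asymp1$ and $r=O(1)$ as in Lemma \ref{Lone}, with $u=v(x,y)$. For real $s$,
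\begin{equation}\label{expZ}
\cL^ve^{sZ}=\tfrac12sq\,(r+s)\,e^{sZ}.
\end{equation}
On $[1,\Lambda-1]$ we have $e^Z=e^yG$, so $\frac12q(r+1)=\cA^{\hat u}G/G=O(\omega^3)$. Elsewhere $\omega\ge1/2$. Using also Lemma \ref{Lkelly} and Hypothesis \ref{H1}(4), we find $c_1>0$ such that
\begin{equation}\label{rbounds}
|r+1|\le C\omega^3\ \text{ everywhere},\qquad r\ge c_1\ \text{ for }y\le0,\qquad r\le-2-c_1\ \text{ for }y\ge\Lambda.
\end{equation}
By \eqref{expZ}, the function $\mathcal V=e^{(2+c_1/2)Z}+e^{-c_1Z/2}$ satisfies $\cL^v\mathcal V\le-c\mathcal V+C_\Lambda$. Hence $\sup_t\EE\mathcal V(X_t,Y_t)<\infty$ for the diffusion $(X,Y)$ with generator $\cL^v$, and $e^{2Y_t}$ is uniformly integrable. This diffusion is non-degenerate and positive recurrent. Its law therefore converges to a unique invariant probability $\Pi$ \cite[Chapter 4]{Kh}.

\emph{Step 2: the invariant law.} By Lemma \ref{Lcorr}(b), $Z=y+2\log\omega(y)+O(1)$. Since $1/\omega$ is $1$-Lipschitz,
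\[
|1/\omega(Z)-1/\omega(y)|\le C+2\log(1/\omega(y)).
\]
As $1/\omega\ge1$, this implies
\begin{equation}\label{compare}
\omega(Z)\asymp\omega(y),\qquad e^y\asymp e^Z\omega(Z)^{-2}.
\end{equation}
Also, $Z$ is increasing in $y$, with $Z(x,0)=O(1)$ and $Z(x,\Lambda)=\Lambda+O(1)$. So \eqref{rbounds} gives a version of $\bar r$ such that
\[
|\bar r+1|\le C\omega^3\ \text{ on }\RR,\qquad\bar r\ge c_1\ \text{ on }(-\infty,-C],\qquad\bar r\le-2-c_1\ \text{ on }[\Lambda+C,\infty).
\]
The integral of $\omega^3$ over $[-C,\Lambda+C]$ is bounded uniformly in $\Lambda$, and $\int\mathfrak p\asymp1$. Lemma \ref{Lone} therefore yields $\mathfrak p(0)\asymp1$ and
\[
\mathfrak p(z)\asymp e^{-z}\ \ (0\le z\le\Lambda),\qquad
\mathfrak p(z)\le\begin{cases}Ce^{c_1z},&z\le0,\\ Ce^{-\Lambda-(2+c_1)(z-\Lambda)},&z\ge\Lambda.\end{cases}
\]
The density of $Z$ under $\Pi$ is comparable to $\mathfrak p$. Moreover,
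\[
\int_0^\Lambda\omega^{-2}dz\asymp\Lambda^3,\qquad\int_0^\Lambda\omega^2dz\le2,\qquad\int_0^\Lambda e^z\omega^{-4}dz\le Ce^\Lambda.
\]
Together with \eqref{compare}, these estimates give
\begin{equation}\label{moments}
\Pi(e^y)\asymp\Lambda^3,\qquad\Pi(e^y\omega^4)\le C,\qquad\Pi(e^{2y})\le Ce^\Lambda.
\end{equation}

\emph{Step 3: the cost of control and the variance.} Let $a_*=\Pi(e^yh)\asymp\Lambda^3$, and let agent $i$ use
\[
u^i_t=v\big(X^i_t,\log(a_*A^i_t)\big).
\]
The processes $(X^i,\log(a_*A^i))$ are independent copies of $(X,Y)$, and the cost is finite. Up to a translation in $y$, the occupation measure is $\nu=a_*^{-1}e^y\Pi$, with $u=v(x,y)$. Hence $\nu(\cA^v\Theta)=0$ for $\Theta\in C_b^2$. By \eqref{moments} and the Cauchy--Schwarz inequality,
\[
\nu(h)=1,\qquad\nu(\omega^4)\le CL^{-3},\qquad\ep_N:=\nu(\omega^2)\le CL^{-3/2}.
\]
By Lemma \ref{Lcorr}(a) and (d), $R+\cA^v\tilde\chi\le\kappa h+C\omega^4$ everywhere. Therefore
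\begin{equation}\label{costR}
\nu(R)\le\kappa+CL^{-3}.
\end{equation}
By independence, \eqref{moments} and $e^\Lambda=NL^3$,
\begin{equation}\label{variance}
\limsup_{t\to\infty}\EE|m_t-\EE m_t|^2\le\frac{C\,\Pi(e^{2y})}{Na_*^2}\le CL^{-3}.
\end{equation}

\emph{Step 4: the bias.} Put $\tilde\xi=\eta\xi$ and $\cB g=w\cdot\partial_u(\cG^ug)|_{u=\bar u}$, so that $\bar\mu(\cB h)=S$. By Lemma \ref{Lcorr}(c), for $g\in C^2(\TT^d)$ we have
\begin{align}
\cA^vg&=\bar\cG g-\tilde\xi\,\cB g+O(\omega^2\|g\|_{C^2}),\label{b1}\\
\cA^v(\tilde\xi g)&=\tilde\xi\,\bar\cG g+O(\omega^2\|g\|_{C^2}).\label{b2}
\end{align}
Apply \eqref{b2} to $\cK g$ and integrate against $\nu$. This gives
\begin{equation}\label{b3}
\nu(\tilde\xi g)=\bar\mu(g)\,\nu(\tilde\xi h)+O(\ep_N\|g\|_{C^1}).
\end{equation}
Next, \eqref{b1} with $g=h$ gives $\nu(\tilde\xi\,\cB h)=O(\ep_N)$. Since $S>0$, \eqref{b3} with $g=\cB h$ shows that $\nu(\tilde\xi h)=O(\ep_N)$. Thus $\nu(\tilde\xi g)=O(\ep_N\|g\|_{C^1})$ for every $g$. Finally, apply \eqref{b1} to $\cK g$ and use $\nu(h)=1$:
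\[
\nu(g)-\bar\mu(g)=\nu(\tilde\xi\,\cB\cK g)+O(\ep_N\|g\|_{C^1})=O(\ep_N\|g\|_{C^2}).
\]
Taking $g=e\cdot\Psi$ for unit vectors $e\in\HH$, we obtain $|\nu(\Psi)-\bar m|^2\le C\ep_N^2\le CL^{-3}$.

We have $\EE\nu_t(R)\to\nu(R)$ and $\EE m_t\to\nu(\Psi)$. Combining the last bound with \eqref{gap}, \eqref{costR} and \eqref{variance}, we conclude that $J_N(\mathbf u)-\lambda\le\kappa+CL^{-3}$. In view of \eqref{kappa}, this completes the proof of Theorem \ref{T1}.
\end{proof}

\section{The proof of Zipf's law and of the critical horizon}

Let $\zeta$ be a smooth function on $\RR$ whose derivative has compact support. Define
\[
\chi_\zeta(x,y)=\zeta(y/L)\,h(x)-L^{-1}\zeta'(y/L)\,\cK\bar\cD h(x).
\]
By \eqref{poisson} and \eqref{defI}, with constants depending on $\zeta$,
\begin{equation}\label{slow}
\cA^u\chi_\zeta=L^{-1}I\,\zeta'(y/L)\,h+\zeta(y/L)\,B\cdot(u-\bar u)+O\big(L^{-2}+|u-\bar u|^2\big).
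\end{equation}

\begin{proof}[Proof of Theorem \ref{T2}]
By Lemma \ref{Locc}, $\nu_N(y<-\ep L)\le N^{-\ep}$ for every $\ep>0$, while $\nu_N(y>L+K_0)\to0$ and $\nu_N(h)\to1$. So the images of $\nu_N$ are tight. Every limit point $\nu_\infty$ is carried by $\TT^d\times[0,1]$ and satisfies $\nu_\infty(h)=1$.

Test \eqref{stat} with $\zeta(y/L)\cK g(x)$ and use \eqref{mass}. In the limit, $\nu_\infty(\zeta g)=\bar\mu(g)\nu_\infty(\zeta h)$. Hence $\nu_\infty=\bar\mu\otimes\vartheta$ for a probability $\vartheta$ on $[0,1]$.

Next, \eqref{slow} implies that, for large $N$,
\[
R+L^{-1}\cA^u\chi_\zeta\ge L^{-2}\big(I\zeta'h-\tfrac12\zeta^2B\cdot w\big)-CL^{-3}.
\]
Indeed, when $|u-\bar u|$ exceeds a large multiple of $1/L$, this follows from $R\ge c|u-\bar u|^2$. Otherwise we expand $R$ to second order and complete the square. Integrate against $\nu_N$, multiply by $L^2$ and use \eqref{coerc}. In the limit,
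\[
\int\big(I\zeta'-\tfrac12S\zeta^2\big)d\vartheta\le C_*.
\]
Replacing $\zeta$ by $s\zeta$ and optimizing over $s\in\RR$, we get
\[
\Big(\int\zeta'\,d\vartheta\Big)^2\le4\pi^2\int\zeta^2\,d\vartheta,\qquad\zeta\in C_c^\infty(\RR).
\]
By the Riesz theorem, $\vartheta'=g\vartheta$ as distributions on $\RR$, for some $g$ with $\int g^2d\vartheta\le4\pi^2$. As in Lemma \ref{Lone}, $\vartheta$ has an absolutely continuous density on $\RR$, which we denote by the same letter. The derivative of $\sqrt{\vartheta+\ep}$ has $L^2$ norm at most $\pi$. Letting $\ep\to0$, we see that $\sqrt\vartheta\in H_0^1(0,1)$, with
\[
\|\sqrt\vartheta\|_{L^2}=1,\qquad\|(\sqrt\vartheta)'\|_{L^2}\le\pi.
\]
This is the case of equality in Wirtinger's inequality, so $\vartheta(z)=2\sin^2(\pi z)$.

Finally, for $0<z<1$ and small $\ep>0$,
\[
N^{-z-\ep}\,\nu_N\big(zL<y<(z+\ep)L\big)\le\nu_N\big(e^{-y}\one_{\{y>zL\}}\big)\le N^{-z}\nu_N(1).
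\]
The mass on the left has a positive limit, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
The system is well posed, because its coefficients are bounded and locally Lipschitz in the variables $(X^i,\log A^i)$. Let $\delta$ be the left side of \eqref{track}. We may assume $\delta\le L^{-2}$. Then $T^{-1}\int_0^T\EE M_t^2dt\le C$ and $|\nu^T(\Psi)-\bar m|\le1/L$. In particular, $\bar a:=\nu^T(h)\asymp1$. Fix $\ep>0$ with $1+2\ep<\tau I$. By \eqref{pathwise},
\begin{equation}\label{window}
\nu^T\big(y/L\notin[-\ep,1+\ep]\big)\le CN^{-\ep}.
\end{equation}

Let $\bar\cA$ be the weighted generator frozen at $(\bar m,\bar u)$. The actual coefficients differ from the frozen ones by $O(|u-\bar u|+|m_t-\bar m|)$. By It\^o's formula and the Cauchy--Schwarz inequality, for $t\le T$,
\begin{equation}\label{approx}
\Big|\EE\nu_t(\chi)-\EE\nu_0(\chi)-\EE\int_0^t\nu_s(\bar\cA\chi)\,ds\Big|\le C\|\chi\|_{C^2}\,T\sqrt\delta.
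\end{equation}
With $\chi=h$, this shows that $\EE\nu_T(h)\le\bar a+CT\sqrt\delta$.

Now take $\chi=\chi_\zeta$, where $\zeta$ is non-decreasing, $\zeta(z)=z$ on $[-\ep,1+\ep]$, and $\zeta\le1+2\ep$. Then
\[
\bar\cA\chi_\zeta=L^{-1}I\zeta'h+O(L^{-2}),\qquad\chi_\zeta\le(1+2\ep+C/L)h,\qquad\nu_0(\chi_\zeta)=O(1/L).
\]
By \eqref{window} and \eqref{approx},
\[
\frac{IT}L\big(\bar a-CN^{-\ep}-CL^{-1}\big)\le(1+2\ep)\bar a+CL^{-1}+CT\sqrt\delta.
\]
Multiply by $L/T\le1/\tau$. For large $N$ we obtain
\[
CL\sqrt\delta\ge\bar a\Big(I-\frac{1+2\ep}\tau\Big)-CL^{-1}\ge c.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $(\bar X,\bar A)$ be the process controlled by $\bar u$. Its weighted measure equals $\bar\mu$ at all times. Hence \eqref{identity} gives $V(T)=\bar\lambda T+\bar\mu(\psi)$ and
\begin{equation}\label{finite}
V_N(T)-V(T)=\inf_{\mathbf u}\EE\int_0^T\big(\nu_t(R)+\tilde F(m_t)\big)dt\ge0.
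\end{equation}
Part (2) now follows from Theorem \ref{T4}.

For (1), fix $\ep>0$ with $\tau I<1-\ep$. Each agent uses $\bar u$ until the time $\theta$ at which its weight reaches $N^{1-\ep}$, and uses $u^-$ afterwards. For small $s>0$, the function $h_s=h-s\cK\bar\cD h$ is positive and
\[
\bar\cA(e^{sy}h_s)\le(sI+Cs^2)\,e^{sy}h_s.
\]
Thus $e^{-(sI+Cs^2)t}\bar A_t^{1+s}h_s(\bar X_t)$ is a supermartingale. For $T\le\tau L$ and a fixed small $s$, optional stopping gives
\[
\EE[A_\theta;\theta\le T]\le CN^{-s(1-\ep)+(sI+Cs^2)\tau}\le CN^{-c}.
\]
On $\{\theta\le t\}$ we have $\EE[A_t^2\,|\,\mathcal F_\theta]\le CA_\theta^2$ by Hypothesis \ref{H1}(4). We also have $\EE[\bar A_t\,|\,\mathcal F_\theta]\le CA_\theta$, since $\bar Ah(\bar X)$ is a martingale. The two processes agree up to $\theta$. Consequently, for $t\le T$,
\[
\EE\nu_t(R)+|\EE m_t-\bar m|\le CN^{-c},\qquad\EE A_t^2\le CN^{1-\ep}.
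\]
By independence, $\EE|m_t-\EE m_t|^2\le CN^{-\ep}$. We insert these bounds in \eqref{finite} and absorb the factor $T\le\tau\log N$ by decreasing $c$.
\end{proof}

\end{document}
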